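# On the uniqueness of a slowly varying evolutionary power spectral density

Claude

*Autonomous unpublished manuscript*

**Abstract**: The evolutionary power spectral density (EPSD) function is usually estimated on the assumption that it varies slowly. The common estimates carry a residual that more records do not remove. It has also remained unclear whether slow variation makes the EPSD function a uniquely defined property of the process.

We answer this question for smooth, positive modulation functions on the whole time axis. Slow variation is expressed by bounds on the derivatives of the logarithm of the EPSD function. The time scale is $T$, and the frequency scale is $(F+|f|)/K(|f|/F)$, the resolution of a generalized S-transform with nondecreasing window parameter $K$. If $K$ is bounded, as for the S-transform and wavelet transforms, and $TF$ exceeds a threshold set by finitely many of the bounds, the covariance determines the EPSD function exactly within the class. Under additional bounds on the moments and the zero-frequency density, $J$ independent records of duration of order $J^{\delta}$ then give an estimate with error $O(J^{-1/2+2\delta})$. If $K$ is unbounded, however slowly it grows, there are fixed derivative bounds under which two different EPSD functions have the same covariance for arbitrarily large $TF$. This case includes the fixed frequency scale of the short-time Fourier transform.

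## 1.0 Introduction

Seismic ground motions and thunderstorm winds are commonly modeled by the evolutionary process of Priestley (1965). In practice, an evolutionary power spectral density (EPSD) function is estimated from records, and its positive square root serves as the modulation function for simulation (Liang et al. 2007). The estimate may be based on the short-time Fourier transform (STFT), the continuous wavelet transform (CWT) (Spanos and Failla 2004), or the S-transform (ST) (Stockwell et al. 1996). Each approach requires the EPSD function to vary slowly.

Hong (2022) proposed to measure this slowness by derivatives, and expressed the residual of each of the three estimates as a series in the derivatives of the modulation function. That study also considered a generalized ST with a frequency-dependent window parameter $K$. Since the residual persists for any number of records, one may ask whether it is caused by the adopted transform or whether the records lack the information. For a zero-mean Gaussian process, the question is whether the covariance determines the EPSD function.

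Benowitz et al. (2015) studied this inversion numerically. They concluded that uniqueness is likely under suitable conditions, but did not prove it. The theoretical results that we know of for slowly varying modulation functions are approximate or asymptotic (Dahlhaus 1996; Matz et al. 1997; Johnson et al. 2026). They do not decide the question for a fixed process.

In the present study, we consider smooth, positive modulation functions on the whole time axis and show that the answer depends on the frequency scale on which the derivatives are bounded. Sufficiently slow variation on the scale of a generalized ST guarantees uniqueness if and only if $K$ is bounded. No parametric form or analyticity is assumed, and the Fourier transform of the modulation function may have unbounded support in both variables. For bounded $K$, and with a normalization of the spectra, we also prove that the inversion is stable. This gives an estimate with no persistent residual.

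We first summarize the background, then state and prove the results. We close with examples, including simple processes that have no EPSD function of the considered kind.

## 2.0 Background on the uniqueness of the EPSD function

Consider the real, zero-mean process

$$x(t)=\int_{-\infty}^{\infty}A(f,t)e^{i2\pi ft}dZ(f),\qquad A=\sqrt S>0, \tag{1}$$

where $Z$ has orthogonal increments with $E|dZ(f)|^2=df$. The EPSD function $S(f,t)$ is even and integrable in $f$. The covariance is

$$R_S(t,s)=\int_{-\infty}^{\infty}\sqrt{S(f,t)S(f,s)}\,e^{i2\pi f(t-s)}df. \tag{2}$$

If complex modulation functions are allowed, the representation is not unique (Priestley 1965). The Wold–Cramér decomposition selects one representation, but its modulation function is generally complex (Mélard and Herteleer-de Schutter 1989). Dahlhaus (1996) proved uniqueness of the limiting spectrum of a sequence of ever more slowly varying processes. For a fixed process, different spectra are known to agree approximately (Matz et al. 1997; Johnson et al. 2026). The leading residual of the STFT estimate was analyzed by Riedel (1993).

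The obstacle to an exact result appears already near a stationary spectrum $S_0$. Write $\omega=2\pi f$. For $v(t,\omega)$ real and even in $\omega$, put $\check v(t,\tau)=\int v(t,\omega)e^{i\omega\tau}d\omega$. The covariances at $(t,t-\tau)$ of the two modulation functions $\sqrt{S_0}(1\pm v/S_0)$ differ by a constant multiple of

$$\check v(t,\tau)+\check v(t-\tau,\tau). \tag{3}$$

Fix a nonzero, real, even, smooth function $\varphi$ with compact support in $1<|\tau|<2$. Eq. (3) vanishes for the ripple $v_0$ defined by

$$\check v_0(t,\tau)=\varphi(\tau)\cos(\pi t/\tau). \tag{4}$$

This ripple lies on the zeros of the Margenau–Hill kernel of time-frequency analysis (Cohen 1989). As $|t|$ increases it moves to high frequencies, where $v_0/S_0$ becomes large and positivity is lost. A time-varying background, however, can damp the ripple as it moves. The results below determine when the damping can be strong enough to destroy uniqueness.

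## 3.0 Influence of the scale of slow variation on the uniqueness of the EPSD function

### 3.1 Considered classes and main results

A Gaussian window of duration $K/|f|$ has a frequency resolution proportional to $|f|/K$. Accordingly, let $K:[0,\infty)\to[1,\infty)$ be nondecreasing, let $T,F>0$, and let $c=(c_1,c_2,\dots)$ be any sequence of positive numbers. Denote by $\mathcal S_K(c,T,F)$ the class of smooth, positive functions $S$ on $\mathbb R^2$, even and integrable in $f$, such that

$$\left|\partial_t^j\partial_f^k\ln S(f,t)\right|\le c_{j+k}\,T^{-j}\left(\frac{K(|f|/F)}{F+|f|}\right)^k,\qquad j+k\ge1. \tag{5}$$

The variation is slow when $TF$ is large.

**Theorem 1.** *Let $K$ be bounded. For every $c$ there is a number $N_0$, depending only on $\sup K$ and finitely many of the $c_n$, with the following property. If $2\pi TF\ge N_0$, and $S_1,S_2\in\mathcal S_K(c,T,F)$ have the same covariance on $\mathbb R^2$, then $S_1=S_2$.*

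**Theorem 2.** *Let $K$ be bounded and $2\pi TF\ge N_0$. Fix $s_0,s_1>0$, and let $\mathcal S^*$ consist of the members of $\mathcal S_K(c,T,F)$ with $S(0,t)\ge s_0$ and $R_S(t,t)\le s_1$ for all $t$. For every $\epsilon\in(0,1)$ and $p>0$ there is a constant $C$ such that*

$$\sup_f|S_1(f,t_0)-S_2(f,t_0)|\le C\left(\|R_{S_1}-R_{S_2}\|_{L^2(I\times I)}^{1-\epsilon}+(T/L)^p\right) \tag{6}$$

*for all $S_1,S_2\in\mathcal S^*$ and all intervals $I=[t_0-L,t_0+L]$ with $L\ge T$.*

*Moreover, let $0<\delta<1/4$ and $L=TJ^\delta$. There is an estimate $\tilde S$, based on $J$ independent records on $I$, such that*

$$E\sup_f|\tilde S(f,t_0)-S(f,t_0)|\le CJ^{-1/2+2\delta}, \tag{7}$$

*uniformly over processes with $S\in\mathcal S^*$ and a fixed bound on $E\,x^4(t)$.*

**Theorem 3.** *Let $K$ be unbounded. There is a sequence $c$ such that, for all $T,F$ with $2\pi TF\ge1$, the class $\mathcal S_K(c,T,F)$ contains two different EPSD functions with the same covariance on $\mathbb R^2$.*

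Table 1 summarizes the dichotomy. The transforms in the table identify the scale used in Eq. (5). No restriction is placed on how the records are processed.

Table 1. Uniqueness for the considered frequency scales.

| Window parameter | Transform with this resolution | Uniqueness for every $c$ once $TF$ is large |
|---|---|---|
| $K$ bounded | ST, CWT | Yes |
| $K\to\infty$ at any rate | Generalized ST | No |
| $K(x)=1+x$ | STFT | No |

### 3.2 Notation and operator bounds

We take $T$ as the unit of time and use the variables $(t,\omega)$. Put $N=2\pi TF\ge1$ and $\lambda(\omega)=N+|\omega|$. We write $D=-i\partial_t$, $\langle\xi\rangle=(1+\xi^2)^{1/2}$ and $\hat\phi(\xi)=\int\phi(t)e^{-i\xi t}dt$. The $L^2$ norm is $\|\cdot\|$, the Sobolev spaces are $H^s$, and $H^\infty$ is their intersection.

Let $\Sigma^m$ be the class of symbols with $|\partial_t^j\partial_\omega^ka|\le C_{jk}\langle\omega\rangle^{m-k}$ on $\mathbb R^2$. Let $\mathrm{Op}(a)\phi(t)=(2\pi)^{-1}\int a(t,\omega)\hat\phi(\omega)e^{i\omega t}d\omega$. We use three standard facts (Kumano-go 1981, Chapters 2 and 3; Hörmander 1985, Section 18.1). Each individual bound in them involves finitely many of the $C_{jk}$.

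**(a)** If $a\in\Sigma^m$, then $\mathrm{Op}(a)$ is bounded from $H^{s+m}$ to $H^s$.

**(b)** The symbol of $\mathrm{Op}(a)\mathrm{Op}(b)$ is $\sum_{l<n}\partial_\omega^la\,D^lb/l!$ plus a remainder. The remainder is a continuous bilinear function of $\partial_\omega^na\in\Sigma^m$ and $D^nb\in\Sigma^{m'}$, with values in $\Sigma^{m+m'}$.

**(c)** If $a(t,s,\omega)$ satisfies the symbol bounds of order $m$, the kernel $(2\pi)^{-1}\int a\,e^{i\omega(t-s)}d\omega$ is $O(|t-s|^{-p})$ for $|t-s|\ge1$ and every $p$. It is the kernel of some $\mathrm{Op}(b)$, and $b-\sum_{l<n}\partial_\omega^lD_s^la|_{s=t}/l!\in\Sigma^{m-n}$.

We also need a form of the theorem of Calderón and Vaillancourt (1971). For a smooth amplitude $h(t,\xi,\eta)$, define $\mathcal T[h]$ by

$$\widehat{\mathcal T[h]\phi}(\xi)=\frac1{2\pi}\iint h(t,\xi,\eta)e^{-it(\xi-\eta)}\hat\phi(\eta)\,d\eta\,dt. \tag{8}$$

Let $\Pi_m$ be the projection onto the frequencies in $[m,m+1)$.

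**Lemma 1.** *For all integers $m,n$ and $p\ge0$,*

$$\|\Pi_m\mathcal T[h]\Pi_n\|\le C_p\langle m-n\rangle^{-p}\max_{|\alpha|\le p+4}\sup|\partial^\alpha h|, \tag{9}$$

*where the supremum is over real $t$, $|\xi-m|\le2$ and $|\eta-n|\le2$. If $h$ is holomorphic for $|\mathrm{Im}\,t|\le\sigma$ and the supremum is taken over this strip, the factor $\langle m-n\rangle^{-p}$ may be replaced by $C_\sigma e^{-\sigma|m-n|}$.*

*Proof.* Multiply $h$ by smooth cutoffs equal to one on the two unit intervals, and expand in a Fourier series in $(\xi,\eta)$. The exponentials act as time translations. Each term therefore reduces to $\Pi_mb\,\Pi_n$, where $b(t)$ is a Fourier coefficient. Four derivatives make the $C^p$ norms of these coefficients summable.

Only frequencies of $b$ within distance one of $m-n$ contribute. So $b$ may be replaced by its convolution with $e^{i(m-n)t}\phi_0(t)$, where $\hat\phi_0$ is smooth, compactly supported and equal to one on $[-2,2]$. Integration by parts, or a shift of the contour, gives the stated bounds on this convolution. ∎

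Let $\ln a$ and $\ln b$ be Lipschitz, and let $d$ be fixed. Summing Eq. (9) by Schur's test shows that

$$|\partial^\alpha h|\le C_\alpha\,\varepsilon\,\langle\xi-\eta\rangle^d\frac{b(\eta)}{a(\xi)}\ \text{ for all }\alpha\quad\Longrightarrow\quad\|a(D)\mathcal T[h]\phi\|\le C\varepsilon\|b(D)\phi\|. \tag{10}$$

If $\mathcal T[h]$ is placed between projections onto half-lines of frequencies, the hypothesis is needed only within distance three of those half-lines.

### 3.3 Uniqueness for bounded K

Let $A_i=\sqrt{S_i}$ and $g(t)=(A_1+A_2)|_{\omega=0}$. Define

$$M=e^w=\frac{A_1+A_2}{g},\qquad u=\frac{A_1-A_2}{A_1+A_2}. \tag{11}$$

The functions $\ln(e^a+e^b)$ and $\tanh((a-b)/2)$ have bounded derivatives of every positive order. Hence Eq. (5) gives $u\in\Sigma^0$ and

$$w(t,0)=0,\qquad|\partial_t^j\partial_\omega^kw|\le C_{jk}\lambda^{-k}\quad(j+k\ge1), \tag{12}$$

with constants independent of $N$. The difference of the covariances is $\frac12g(t)g(s)B[u](t,s)$, where

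$$B[u](t,s)=\frac1{2\pi}\int M(t,\omega)M(s,\omega)\big(u(t,\omega)+u(s,\omega)\big)e^{i\omega(t-s)}d\omega. \tag{13}$$

This is the kernel of $\mathrm{Op}(Mu)\mathrm{Op}(M)^*+\mathrm{Op}(M)\mathrm{Op}(Mu)^*$. We now fix $M$ and study the linear map $u\mapsto B[u]$ on real symbols.

Choose an integer $\mu\ge1$ with $|w_\omega|\le\mu/\lambda$. Since $w$ is even in $\omega$,

$$\left(\frac{M(t,\nu)}{M(t,\omega)}\right)^{\pm1}\le r^\mu,\qquad r=r(\nu,\omega)=\max\left(\frac{\lambda(\nu)}{\lambda(\omega)},\frac{\lambda(\omega)}{\lambda(\nu)}\right)\le1+\frac{|\nu-\omega|}N. \tag{14}$$

In particular, $M^{\pm1}\in\Sigma^\mu$ uniformly in $N$.

Apply (b), with $n=2\mu+1$, to the two products of $\mathrm{Op}(M)$ and $\mathrm{Op}(1/M)$. By Eq. (12), the terms with $l\ge1$ lie in $\Sigma^{-1}$ and are $O(1/N)$ in $\Sigma^0$. The same holds for the remainder, since $\partial_\omega^nM^{\pm1}$ lies in $\Sigma^{-\mu-1}$ and is $O(1/N)$ in $\Sigma^{-\mu}$. Each product is thus the identity plus an operator of order $-1$ with $L^2$ norm $O(1/N)$.

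For large $N$, both products are invertible on $L^2$. They are then invertible on every $H^s$ with $s\ge0$, because the perturbation gains a derivative. It follows that $\mathrm{Op}(M)$ is a bijection of $H^\infty$, and that its inverse $G$ is bounded from $H^{s+\mu}$ to $H^s$.

The next lemma treats one frequency at a time. Fix $\omega$, and put $\lambda=\lambda(\omega)$ and $q(t,\xi)=M(t,\omega+\xi)/M(t,\omega)$. Regard $r=r(\omega+\xi,\omega)$ as a Fourier multiplier in $\xi$. Let $\Pi$ project onto $\xi>0$ if $\omega\ge0$, and onto $\xi<0$ otherwise.

**Lemma 2.** *If $N\ge N_0$, $y\in H^\infty$, and $u=\mathrm{Op}(q)y$ is real, then, uniformly in $\omega$,*

$$\|r^{-\mu}Dy\|\le C\|Du\|,\qquad\|Du\|\le C\|r^\mu\Pi Dy\|, \tag{15}$$

$$\|r^{-2\mu}(y-u)\|\le C\lambda^{-1}\|Du\|, \tag{16}$$

$$\left|\int r^{-2\mu}\xi\,|\hat y(\xi)|^2d\xi\right|\le C\lambda^{-1}\|Du\|^2. \tag{17}$$

*Proof.* We have $Du=\mathrm{Op}(\tilde q)Dy$, where

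$$\tilde q=q+\frac{Dq}\xi=q\left(1-i\int_0^1w_{t\omega}(t,\omega+\theta\xi)\,d\theta\right).$$

By Eqs. (12) and (14), the functions $q$, $1/q$ and $\tilde q$ are $O(r^\mu)$, together with all their derivatives. The difference $w(t,\omega+\eta)-w(t,\omega+\xi)$ and its derivatives are $O(\langle\xi-\eta\rangle/N)$, and its derivatives of positive order are also $O(1)$. Therefore

$$\left|\partial^\alpha\left(\frac{\tilde q(t,\eta)}{q(t,\xi)}-1\right)\right|\le C_\alpha N^{-1}\langle\xi-\eta\rangle^{\mu+1}. \tag{18}$$

By Eq. (8), $\mathcal T[1/q(t,\xi)]Du=\mathcal T[\tilde q(t,\eta)/q(t,\xi)]Dy$. The values of $r$ at $\xi$ and $\eta$ differ by a factor of at most $1+|\xi-\eta|$. So Eqs. (10) and (18) give

$$\|r^{-\mu}Dy\|\le C\|Du\|+CN^{-1}\|r^{-\mu}Dy\|.$$

This proves the first inequality in Eq. (15) for large $N$.

Since $u$ is real, $\|Du\|=\sqrt2\|\Pi Du\|$. Also

$$\Pi Du=\Pi\,\mathrm{Op}(\tilde q)\Pi Dy+\Pi\,\mathrm{Op}(\tilde q-1)(1-\Pi)Dy.$$

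The first term has norm at most $C\|r^\mu\Pi Dy\|$. In the second, the input frequency $\eta$ and the output frequency $\xi$ lie on opposite half-lines, so $\langle\eta\rangle\le C\langle\xi-\eta\rangle$. Eq. (18) at $\xi=0$ bounds the amplitude and its derivatives by $CN^{-1}\langle\eta\rangle^{\mu+1}$. This is at most $CN^{-1}\langle\xi-\eta\rangle^{2\mu+1}r(\omega+\eta,\omega)^{-\mu}$. The second term thus has norm at most $CN^{-1}\|r^{-\mu}Dy\|\le CN^{-1}\|Du\|$, and can be absorbed. This completes Eq. (15).

Next, $u-y=\mathrm{Op}((q-1)/\xi)Dy$. This symbol and its derivatives are $O(r^\mu/\lambda)$. For $|\xi|\ge\lambda/2$ that is immediate, and for $|\xi|\le\lambda/2$ it follows by writing the symbol as $\int_0^1q_\xi(t,\theta\xi)d\theta$. Eqs. (10) and (15) give Eq. (16).

In Eq. (17), the range $|\xi|>\lambda/2$ is controlled by $|\xi|\le2\xi^2/\lambda$ and Eq. (15). On $|\xi|\le\lambda/2$ we have $r\le2$ and $|r^{-2\mu}-1|\le C|\xi|/\lambda$, so $r^{-2\mu}$ may be replaced by one. The integral of $\xi|\hat u|^2$ over this interval is zero because $u$ is real. What remains is at most

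$$\int_{|\xi|\le\lambda/2}|\hat y-\hat u|\,|\xi|\,(|\hat y|+|\hat u|)\,d\xi\le C\lambda^{-1}\|Du\|^2,$$

by Eqs. (15) and (16). ∎

We fix $N_0\ge1$ so that $G$ exists and Lemma 2 holds. This has used finitely many constants in Eq. (12). No further condition on $N$ is imposed, and constants in Sections 3.3 and 3.4 may now depend on $N$.

The main estimate uses a positive commutator argument, a method familiar from scattering theory (Mourre 1981). Equality of covariances forces a symmetric exchange of power between frequencies. By Eq. (17), this exchange has almost no drift. It would therefore increase the mean of a sufficiently convex function of frequency, which a symmetric exchange cannot do.

**Proposition 1.** *For every $\epsilon\in(0,1)$ there is an $n$ such that*

$$L^{-1/2}\|u\|\le C\left(L^{-1/2}\|B[u]\|\right)^{1-\epsilon} \tag{19}$$

*for all $L\ge1$ and all real $u$ that lie in a given bounded subset of $\Sigma^{-n}$ and vanish for $|t|>L$. Both norms are over $\mathbb R^2$.*

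*Proof.* Let $u_\omega=u(\cdot,\omega)$, and put

$$y_\omega=e^{-i\omega t}G\left[M(\cdot,\omega)u_\omega e^{i\omega t}\right].$$

Then $y_\omega\in H^\infty$ and $\mathrm{Op}(q)y_\omega=u_\omega$, so Lemma 2 applies. Up to a constant factor, the operator $Y=G\,\mathrm{Op}(Mu)$ has the frequency-domain kernel $\kappa(\nu,\omega)=\hat y_\omega(\nu-\omega)$. Since $\|y_\omega e^{i\omega t}\|_{H^s}=O(\langle\omega\rangle^{s+2\mu-n})$, all the integrals below converge absolutely for large $n$.

Put $\Delta(\nu,\omega)=\kappa(\nu,\omega)+\overline{\kappa(\omega,\nu)}$. The identity $Y+Y^*=GB[u]G^*$ and the boundedness of $G$ give

$$\left\|(\lambda(\nu)\lambda(\omega))^s\Delta\right\|\le C_s\|B[u]\|_{H^{2s+2\mu}(\mathbb R^2)}. \tag{20}$$

Let $\gamma\ge8\mu$. Define $\Phi$ by $\Phi''=\lambda^\gamma$ and $\Phi(0)=\Phi'(0)=0$, so that $|\Phi'|\le\lambda^{\gamma+1}/(\gamma+1)$. Taylor's formula reads

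$$\Phi(\omega+\xi)-\Phi(\omega)=\Phi'(\omega)\xi+\xi^2\int_0^1(1-\theta)\lambda(\omega+\theta\xi)^\gamma d\theta.$$

The last term is always nonnegative. On the half-line selected by $\Pi$, we have $\lambda(\omega+\theta\xi)\ge\lambda(\omega)\sqrt r$ for $\theta\ge1/2$. There the last term is at least $\frac18\xi^2\lambda(\omega)^\gamma r^{4\mu}$.

Set $\Psi(\nu,\omega)=r^{-2\mu}(\Phi(\nu)-\Phi(\omega))$. Eqs. (15) and (17) yield

$$\int\Psi(\nu,\omega)|\kappa(\nu,\omega)|^2d\nu\ge\left(C_1-\frac{C_2}{\gamma+1}\right)\lambda(\omega)^\gamma\|Du_\omega\|^2, \tag{21}$$

where $C_1,C_2>0$ do not depend on $\gamma$. Fix $\gamma$ so that the bracket is positive.

The function $\Psi$ is antisymmetric and $|\Delta|$ is symmetric. Integrating Eq. (21) therefore gives

$$\|u_t\|^2\le C\iint\Psi\left(|\kappa(\nu,\omega)|^2-|\kappa(\omega,\nu)|^2\right)\le2C\iint|\Psi|\,|\Delta|\,|\kappa|.$$

Now $|\Psi|\le r^{-\mu}|\nu-\omega|(\lambda(\nu)\lambda(\omega))^{\gamma+1}$. By the Cauchy–Schwarz inequality and Eqs. (15) and (20),

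$$\|u_t\|\le C\|B[u]\|_{H^p},\qquad p=2(\gamma+1+\mu).$$

It remains to bound $u$ itself. Time frequencies $|\xi|>1$ are controlled by $\|u_t\|$. For $|\xi|\le1$, consider

$$\Delta(\omega+\xi,\omega)=\hat y_\omega(\xi)+\overline{\hat y_{\omega+\xi}(-\xi)}.$$

By Eq. (16), replacing $y$ by $u$ costs at most $C\|u_t\|$ in $L^2(d\xi\,d\omega)$. The result is $\hat u_\omega(\xi)+\hat u_{\omega+\xi}(\xi)$, which differs from $2\hat u_\omega(\xi)$ by at most $C\|u_{t\omega}\|$ in the same norm. Thus

$$\|u\|\le C\|B[u]\|_{H^p}+C\|u_{t\omega}\|.$$

Finally, any prescribed Sobolev norms of $u$ and $B[u]$ are $O(\sqrt L)$ when $n$ is large. Indeed, the corresponding derivatives of $B[u]$ are $O(\langle t-s\rangle^{-2})$, and they vanish unless $|t|\le L$ or $|s|\le L$. Interpolate $\|u_{t\omega}\|$ between $\|u_t\|$ and a high norm, and $\|B[u]\|_{H^p}$ between $\|B[u]\|$ and a high norm. This gives Eq. (19). ∎

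The function $u$ in Eq. (11) is only known to lie in $\Sigma^0$, so we separate from it a part that decays in $\omega$. Let $b$ be the symbol of $B[u]$. Apply (c) with $n+4\mu$ terms and divide by $2M^2$. By Eq. (12),

$$\frac b{2M^2}=u-\mathcal Du\quad\text{modulo }\Sigma^{-n}.$$

Here $\mathcal D$ is a differential operator with coefficients in $\Sigma^0$ that maps each $\Sigma^m$ into $\Sigma^{m-1}$. Indeed, the term of index $l\ge1$ is a sum of derivatives $\partial_t^j\partial_\omega^ku$ with $k\le l$ and coefficients in $\Sigma^{k-l}$. Consequently,

$$u=u_1+u_2,\qquad u_1=\mathrm{Re}\sum_{l<n}\mathcal D^l\left(\frac b{2M^2}\right),\qquad u_2\in\Sigma^{-n}. \tag{22}$$

The bounds on $u_2$ are uniform over the class.

To localize in time, fix a smooth $\chi$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $\chi_\ell(t)=\chi(t/\ell)$. Then

$$B[\chi_\ell u_2](t,s)=\chi_\ell(t)B[u_2](t,s)+(\chi_\ell(s)-\chi_\ell(t))V(t,s), \tag{23}$$

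where $V(t,s)=(2\pi)^{-1}\int M(t,\omega)M(s,\omega)u_2(s,\omega)e^{i\omega(t-s)}d\omega$. For large $n$, $|V|\le C\langle t-s\rangle^{-2}$.

*Proof of Theorem 1.* Equal covariances give $b=0$, so $u=u_2$ lies in every $\Sigma^{-n}$. The factor $\chi_\ell(s)-\chi_\ell(t)$ is $O(|t-s|/\ell)$, and it vanishes unless $|t|\le2\ell$ or $|s|\le2\ell$. By Eq. (23), $\|B[\chi_\ell u]\|\le C\ell^{-1/2}$. Proposition 1 with $\epsilon=1/4$ gives $\|\chi_\ell u\|\le C\ell^{-1/4}$. Letting $\ell\to\infty$, we obtain $u=0$. ∎

### 3.4 Estimation for bounded K

*Proof of Theorem 2.* Take $t_0=0$ and let $\eta=\|R_{S_1}-R_{S_2}\|_{L^2(I\times I)}$. The members of $\mathcal S^*$ are uniformly bounded, because their integrals are bounded and their logarithms are uniformly Lipschitz. Hence $g$, $1/g$ and $M$ are bounded.

Since $S_1-S_2=g^2M^2u$, it suffices to prove, for every integer $Q>5$ and all large $L$, that

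$$\eta\le L^{-Q}\quad\Longrightarrow\quad\sup_\omega|(M^2u)(0,\omega)|\le C_QL^{5-Q}. \tag{24}$$

Eq. (6) then follows by replacing $L$ with $\min(L,\eta^{-1/Q})$ and taking $Q$ large. We use Eq. (22) with $n$ large in terms of $Q$.

First consider $u_1$. The function $b(t,\cdot)$ is the Fourier transform of $\tau\mapsto B[u](t,t-\tau)$. By Plancherel's theorem and the decay in (c), the $L^2$ norm of $b$ over $|t|\le L/2$ is $O(L^{-Q})$. Also, $b$ is bounded in $\Sigma^0$. Interpolation on unit squares gives $|\partial^\alpha b|\le C_\alpha L^{1-Q}$ on this strip. Therefore

$$|M^2u_1|\le CL^{1-Q},\qquad|\partial^\alpha u_1|\le C_\alpha L^{1-Q}\lambda^{2\mu}\qquad(|t|\le L/2).$$

Next, multiply $B[u_2]=B[u]-B[u_1]$ by $\chi_{L/4}(t)\chi_{L/4}(s)$. Apply the elementary bound

$$\|h(t,s)e^{i\omega(t-s)}\|_{H^{-m}}\le C\langle\omega\rangle^{-m}\|h\|_{H^m},\qquad m=2\mu+2,$$

under the integral defining $B[u_1]$. It shows that the localized kernel of $B[u_2]$ is $O(L^{2-Q})$ in $H^{-m}$. The same kernel is $O(\sqrt L)$ in a Sobolev space of arbitrarily high order. By interpolation, the $L^2$ norm of $B[u_2]$ on $[-L/4,L/4]^2$ is $O(L^{3-Q})$.

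Let $e(\ell)$ be $\ell^{-1/2}$ times the $L^2$ norm of $u_2$ over $|t|\le\ell$, and put $\epsilon_0=1/(4Q)$. Integration by parts and interpolation give

$$|V(t,s)|\le C\langle t-s\rangle^{-2}\sum_{k\le2}\int|\partial_\omega^ku_2(s,\omega)|\,d\omega\le C\langle t-s\rangle^{-2}\|u_2(s,\cdot)\|^{1-\epsilon_0}.$$

Suppose that $\ell\le L/16$ is a fixed fraction of $L$. Outside $[-4\ell,4\ell]^2$, the kernel $B[\chi_\ell u_2]$ is $O(L^{-Q})$ in $L^2$, by (c). Inside, we use Eq. (23). Proposition 1 then gives

$$e(\ell)\le C\left(L^{3-Q}+L^{-1}e(4\ell)^{1-\epsilon_0}\right)^{1-\epsilon_0}.$$

Thus $e(4\ell)=O(L^{-a})$ with $0\le a\le Q-4$ implies $e(\ell)=O(L^{-a-1/2})$. Starting from $a=0$, finitely many steps give $e(\ell)=O(L^{4-Q})$ for a fixed fraction $\ell$ of $L$. A last interpolation gives $\sup_\omega|u_2(0,\omega)|\le CL^{5-Q}$. This proves Eq. (24).

For Eq. (7), let $\bar R$ be the average of $x(t)x(s)$ over the $J$ records. The moment bound gives $E\|\bar R-R_S\|_{L^2(I\times I)}^2\le CL^2/J$. Fix a sequence in $\mathcal S^*$ whose covariances are dense, in this norm, among those of $\mathcal S^*$. Let $\tilde S$ be its first member whose covariance is within $J^{-1/2}$ of minimizing the distance to $\bar R$. Then

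$$\|R_{\tilde S}-R_S\|\le2\|\bar R-R_S\|+J^{-1/2}.$$

Eq. (6), with $\epsilon=\delta$ and $p=1/\delta$, and Jensen's inequality give Eq. (7). ∎

### 3.5 Non-uniqueness for unbounded K

We construct a background that damps the ripple in Eq. (4) faster than any power of the frequency. We then correct the ripple so that the covariances agree exactly. All constants in this section are independent of $N\ge1$.

*Proof of Theorem 3.*

**The background.** Choose numbers with $\omega_1\ge200$, $\omega_{n+1}\ge2\omega_n$ and $K(\omega_n)\ge n$. They will be increased twice below, keeping these properties. For a small absolute constant $\epsilon\in(0,1/2)$, put

$$\rho(\omega)=\prod_{n\ge1}\left(1+\frac{\omega^2}{N^2\omega_n^2}\right),\qquad M=e^w=\left(\rho(\omega)^{-1}+\operatorname{sech}3t\right)^{-\epsilon}. \tag{25}$$

At most $K(|\omega|/N)$ of the numbers $N\omega_n$ lie below $|\omega|$. Termwise differentiation therefore gives $|\partial_\omega^k\ln\rho|\le C_kK(|\omega|/N)\lambda^{-k}$ for real $\omega$ and $k\ge1$. Hence $M^2$ satisfies the bounds in Eq. (5).

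On the strip $|\mathrm{Im}\,\omega|\le15$, the derivatives of $\ln\rho$ are bounded and $|\arg\rho|\le1$. Writing $w=\epsilon\ln\rho-\epsilon\ln(1+\rho\operatorname{sech}3t)$, we find on this strip that

$$|\partial^\alpha w|\le C_\alpha\epsilon\quad(|\alpha|\ge1),\qquad|\partial^\alpha w_t|\le C_\alpha|\rho|e^{-3|t|}\quad(|\alpha|\ge0). \tag{26}$$

These constants do not depend on the $\omega_n$. We take $\epsilon$ small enough that $|w_t|\le1/4$.

**The equation.** For a function $\theta(\tau)$, define

$$\mathcal Q_\theta v(t,\tau)=\int\frac{M(t-\theta(\tau),\omega)}{M(t,\omega)}v(t,\omega)e^{i\omega\tau}d\omega,\qquad\mathcal Uz(t,\tau)=z(t-\tau,\tau).$$

Let $S_0=(1+\omega^2/N^2)^{-1}$, and consider $A_\pm=\sqrt{S_0}\,M(1\pm\delta u)$ with $u=v/(S_0M^2)$. The two covariances agree exactly when

$$\mathcal Cv:=\mathcal Q_\tau v+\mathcal U\mathcal Q_{-\tau}v=0. \tag{27}$$

Write $\mathcal Cv=(1+\mathcal U)\check v+\mathcal Gv$, where $\mathcal G$ is defined as $\mathcal C$ is, with one subtracted from each ratio. By Eq. (4), $\mathcal Cv_0=\mathcal Gv_0$.

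**The size of $\mathcal Gv$.** Suppose that $v$ is holomorphic for $|\mathrm{Im}\,\omega|\le a$, where $a\le15$, and satisfies there

$$|\partial^\alpha v|\le C_{\alpha p}\,e^{|t|}\langle|\omega|\rangle^{-p}\quad\text{for all }\alpha,p. \tag{28}$$

If the $\omega_n$ are large enough in terms of the $C_{\alpha p}$, then Eq. (28) also holds, with new constants, with an extra factor $|\rho|^{-2}$. To see this, choose $\omega_n$ so that $\inf_pC_{\alpha p}\langle x\rangle^{-p}\le x^{-5n}$ for $x\ge\omega_n$ and $|\alpha|\le n$. Then use $|\rho(\omega)|\le\rho(|\omega|)\le C|\omega|^{2n}$ for $\omega_n\le|\omega|<\omega_{n+1}$. The new constants remain valid if the $\omega_n$ are increased further.

By Eq. (26), the functions $M(t\mp\tau,\omega)/M(t,\omega)-1$ and all their derivatives are $O(|\rho|e^{-3|t|+4|\tau|})$. Shifting the $\omega$ contour gains a factor $e^{-a|\tau|}$, and the shift $\mathcal U$ costs at most $e^{2|\tau|}$. Hence

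$$|\partial^\alpha\mathcal Gv|\le C_\alpha e^{-2|t|-(a-6)|\tau|}. \tag{29}$$

Integration by parts shows that $v_0$ satisfies Eq. (28) with $a=15$. We increase the $\omega_n$ for the first time, so that Eq. (29) holds for $v_0$.

**The correction.** Let $X$ be the space with norm $\|e^{-t+8|\tau|}z\|$. Let $X^\infty$ consist of the functions whose derivatives of all orders lie in $X$. By Eq. (29), $\mathcal Gv_0\in X^\infty$.

Acting on $e^{-t}z$, the inverse of $1+\mathcal U$ is the Fourier multiplier in $t$ given by

$$\vartheta(\tau,\xi)=\left(1+e^{-\tau(1+i\xi)}\right)^{-1}.$$

Separating the cases $|\tau\xi|\le\pi/2$ and $|\tau\xi|>\pi/2$ gives $|\vartheta|\le C\langle\xi\rangle/(1+e^{-\tau})$. Hence $|\partial_\tau^k\vartheta|\le C_k\langle\xi\rangle^{2k+1}/(1+e^{-\tau})$, and $(1+\mathcal U)^{-1}$ preserves $X^\infty$. The multiplier $\beta=\tau e^{-\tau/2}\vartheta$ satisfies

$$|\beta|\le\frac{|\tau|}{2\sinh(|\tau|/2)}\le1,\qquad|\partial_\tau^k\beta|\le C_k\langle\xi\rangle^{2k+1}.$$

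Fix a smooth, real, even function $\psi$ with $\psi(0)=0$ and $\psi(\tau)=|\tau|$ for $|\tau|\ge1$. We seek the correction in the form

$$\mathcal Pz(t,\omega)=\frac1{2\pi}\int\frac{M(t,\omega)}{M(t-\psi(\tau'),\omega)}z(t,\tau')e^{-i\omega\tau'}d\tau'. \tag{30}$$

Since $\vartheta(\tau,\xi)+\vartheta(-\tau,\xi)=1$, we have

$$(1+\mathcal U)^{-1}\mathcal C\mathcal P=\mathcal Q_\psi\mathcal P+\sum_\pm\vartheta(\pm\tau,D)(\mathcal Q_{\pm\tau}-\mathcal Q_\psi)\mathcal P=1+\mathcal E, \tag{31}$$

where $\mathcal E=\mathcal T[h_0]+\sum_\pm\beta(\pm\tau,D)\mathcal T[h_\pm]$. Here $\mathcal T$ acts in $\tau$ for fixed $t$, with $(-\omega,\tau,\tau')$ in place of $(t,\xi,\eta)$ in Eq. (8). Omitting the argument $\omega$, the amplitudes are

$$h_0=\frac{M(t-\psi(\tau))}{M(t-\psi(\tau'))}-1,\qquad h_\pm=\frac{e^{\pm\tau/2}}{\pm\tau}\cdot\frac{M(t\mp\tau)-M(t-\psi(\tau))}{M(t-\psi(\tau'))}.$$

The amplitude $h_\pm$ is smooth at $\tau=0$ and vanishes for $\pm\tau\ge1$. On the opposite half-line, the factor $e^{-|\tau|/2}$ dominates the growth of $M(t\mp\tau)/M(t-\psi(\tau))$ when $\epsilon$ is small. Eq. (26) thus bounds the three amplitudes and their derivatives by $C_\alpha\epsilon\,e^{|\tau-\tau'|}$ on $|\mathrm{Im}\,\omega|\le15$. The holomorphic case of Lemma 1 and Schur's test give $\|\mathcal E\|_{X\to X}\le C\epsilon$. We fix $\epsilon$ so that this norm is at most $1/2$.

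The inverse of $1+\mathcal E$ also preserves $X^\infty$. Assign the order $j+4k$ to $\partial_t^j\partial_\tau^k$. A derivative commuted through $\mathcal T[h]$ replaces $h$ by $\partial_th$ or $(\partial_\tau+\partial_{\tau'})h$. If $k\ge1$ derivatives in $\tau$ fall on $\beta$, they cost $2k+1<4k$ derivatives in $t$. So every commutator term has strictly lower order. For each $n$ and a sufficiently small $\sigma_n>0$, the operator $\mathcal E$ therefore has norm at most $3/4$ with respect to

$$\sum_{j+4k\le n}\sigma_n^{j+4k}\|\partial_t^j\partial_\tau^kz\|_X.$$

The Neumann series converges in all these norms, with bounds independent of the $\omega_n$.

Now put

$$z=-(1+\mathcal E)^{-1}(1+\mathcal U)^{-1}\mathcal Gv_0,\qquad v_1=\mathcal Pz,\qquad v=v_0+v_1.$$

By Eq. (31), $\mathcal Cv=0$. The function $(1+\mathcal U)^{-1}\mathcal Gv_0=\sum_\pm\vartheta(\pm\tau,D)(\mathcal Q_{\pm\tau}-\mathcal Q_0)v_0$ is real and even in $\tau$, and $\mathcal E$ preserves these properties. Hence $v$ is real and even in $\omega$.

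Sobolev's inequality gives $|\partial^\alpha z|\le C_\alpha e^{t-8|\tau|}$. Integrating by parts in Eq. (30), we find that $v_1$ satisfies Eq. (28) with $a=7$ and with $e^t$ in place of $e^{|t|}$. As $t\to-\infty$, the norm $\|v_1(t,\cdot)\|$ tends to zero and $\|v_0(t,\cdot)\|$ does not. So $v\ne0$.

**Membership in the class.** The bounds just obtained remain valid when the $\omega_n$ are increased, although $v_1$ changes. We increase them for the second time, so that $v$ satisfies Eq. (28) with the extra factor $|\rho|^{-2}$, and Eq. (29) with $a=7$.

Since $(1+\mathcal U)\check v_1=-\mathcal Gv$ and $\check v_1\to0$ as $t\to-\infty$,

$$\check v_1(t,\tau)=-\sum_{n\ge0}(-1)^n\,\mathcal Gv(t-n\tau,\tau),\qquad\tau>0.$$

Pairing consecutive terms and using evenness gives

$$|\partial_t^j\check v_1(t,\tau)|\le\int|\partial_s^{j+1}\mathcal Gv(s,|\tau|)|\,ds\le C_je^{-|\tau|}.$$

Thus $v_1$ and all its derivatives are bounded on $\mathbb R^2$, as is also true of $v_0$. For real $\omega$ we now have

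$$|\partial^\alpha v|\le C_\alpha\min(1,e^{|t|}\rho^{-2}),\qquad|\partial^\alpha M^{-2}|\le C_\alpha(\rho^{-1}+2e^{-3|t|})^{2\epsilon}.$$

Considering $e^{|t|}\le\rho$ and $e^{|t|}>\rho$ separately, we obtain $|\partial^\alpha u|\le C_\alpha S_0^{-1}\rho^{-2\epsilon}$. The function $\rho$ grows faster than every power of $|\omega|/N$. Hence $|\partial_t^j\partial_\omega^ku|\le C_{jk}N^k\lambda^{-k}$.

Take $\delta=\delta_0e^{-N}$, with $\delta_0>0$ small enough that $|\delta u|\le1/2$. Since $N^ke^{-N}\le k!$, both $A_+^2$ and $A_-^2$ satisfy Eq. (5) with a sequence $c$ independent of $N$. They are positive, and they are integrable in $\omega$ because $M\le\cosh^\epsilon3t$. They are different, and by Eq. (27) they have the same covariance. ∎

## 4.0 Examples illustrating the results

### 4.1 Ground motion and wind models

Let $y=f/(Fa(t/T))$ and $\zeta=\zeta(t/T)$, where $\ln a$ and $\ln\zeta$ are bounded together with all their derivatives. The time-varying Kanai–Tajimi and von Kármán shapes are

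$$\frac{1+4\zeta^2y^2}{(1-y^2)^2+4\zeta^2y^2}\qquad\text{and}\qquad(1+y^2)^{-5/6}.$$

They satisfy Eq. (5) with $K=1$ and with $c$ independent of $T$ and $F$. For large $TF$, no other member of the class shares the covariance of such a model, whether or not it has the same parametric form.

Theorem 1 also permits arbitrary unknown positive envelopes, with an adjusted threshold. Eq. (5) implies $|\partial_t^jS|\le C_jT^{-j}S$. The normalized spectrum $S(f,t)/R_S(t,t)$ therefore satisfies Eq. (5) with new constants. This normalized spectrum is unaffected by an envelope, and its covariance is the correlation function of the process. Theorem 1 identifies it, and the variance supplies the remaining factor.

### 4.2 Processes without a slowly varying EPSD function

Suppose that $R(t+P,s+P)=R(t,s)$, and that $R=R_S$ for some $S$ in a class covered by Theorem 1. The function $S(f,t+P)$ belongs to the same class and has the same covariance. So $S$ has period $P$, and Eq. (2) gives the necessary condition

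$$R(t,t+P/2)=R(t+P/2,t+P). \tag{32}$$

Two simple processes violate this condition, however long the period is.

The first is the steady response of the linear system $dx=-ax\,dt+g(t)dW$. Here $a>0$, $W$ is a Wiener process, and $g^2=1+b\cos(2\pi t/P)$ with $0<b<1$. Its covariance is $\sigma^2(t)e^{-a(s-t)}$ for $s\ge t$, where $(\sigma^2)'=-2a\sigma^2+g^2$. Eq. (32) would force $\sigma^2$, and hence $g^2$, to have period $P/2$.

The second is $(1+b\cos(\pi t/P))x_1(t)+(1-b\cos(\pi t/P))x_2(t)$, where $x_1$ and $x_2$ are independent and stationary with covariance $e^{-a|t-s|}$. Its covariance,

$$2\left(1+b^2\cos(\pi t/P)\cos(\pi s/P)\right)e^{-a|t-s|},$$

has period $P$. The term containing $b^2$ has opposite signs on the two sides of Eq. (32).

Neither process has an exact EPSD function in any class covered by Theorem 1. For the related failure of Priestley's class to be closed under independent sums, see Battaglia (1979).

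### 4.3 Records of finite duration

Use the units of Section 3.2, and take $A_\pm=\sqrt{S_0}(1\pm\delta\chi_L(t)v_0/S_0)$ with $S_0=(1+\omega^2/N^2)^{-1}$. For small $\delta$, both spectra satisfy Eq. (5) with $K=1$. As $\delta\to0$, any finite number of their constants approach those of $S_0$. By Eq. (3), their covariances agree on $[-L,L]^2$, although the spectra differ at $t=0$. The time axis in Theorem 1 therefore cannot be replaced by a fixed finite interval.

## 5.0 Summary and conclusions

We considered smooth, positive EPSD functions on the whole time axis, with slow variation defined by Eq. (5). Sufficiently slow variation guarantees that the covariance determines the EPSD function within the class, for every choice of the derivative bounds, exactly when the window parameter $K$ is bounded. The frequency scale of ST and CWT is thus the boundary between uniqueness and non-uniqueness. Under the additional conditions of Theorem 2, the residual is not an inherent limitation. The error tends to zero at nearly the rate $J^{-1/2}$ for a fixed process, provided that the records lengthen slowly with their number.

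The results have several limitations. We have not evaluated $N_0$, and we do not know whether a threshold is necessary. Spectra with zeros and processes defined only on a half-line are not covered. The estimate in Theorem 2 uses the constants of the class and is not offered as an efficient algorithm. Finally, the relative difference between the two spectra constructed for Theorem 3 is exponentially small in $TF$, so that construction rules out exact identification but not a useful approximation.
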